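\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\KK}{\mathrm{K}}
\newcommand{\m}{\mathrm{M}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\load}{load}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Error Exponent of Universal MDL Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MDL predictor explains the observed string $x$ by a computable measure $Q$ that minimizes $\lambda\KK(Q)-\log Q(x)$, and uses $Q$ to predict the next bit. For $\lambda=3$ Milovanov bounded its expected sum of squared errors by $O(k2^{3k/2})$, where $k$ is the complexity of the true measure, and asked how much of this bound is necessary. We show that the right exponent is $2/3$. In general, for rational $\lambda>1$ the best bound valid for all universal machines is $2^{(1-1/\lambda)k}$, up to a factor polynomial in $k$. So MDL over all computable measures can be exponentially worse than Solomonoff's predictor, but it is always exponentially better than the bound $2^k$, which is sharp for general classes of hypotheses. We also obtain random sequences of bounded deficiency whose prefixes have exponentially many different best explanations.
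\end{abstract}

\section{Introduction}

A \emph{measure} on the binary tree is a non-negative function $P$ on binary strings that equals $1$ on the empty string and satisfies $P(x)=P(x0)+P(x1)$. As in~\cite{mil}, a measure is \emph{computable} if its values are rational and some algorithm finds them. We write $P(b\cnd x)$ for $P(xb)/P(x)$, and $x\sqsubseteq y$ if $x$ is a prefix of $y$.

A \emph{prefix machine} is a partial computable function $U$ from binary strings to natural numbers whose domain is prefix-free. The elements of the domain are called \emph{programs}. The machine is \emph{universal} if the corresponding prefix complexity is minimal up to an additive constant; see~\cite{suv}. The complexity $\KK(P)=\KK_U(P)$ of a computable measure is the minimal length of a program $p$ such that $U(p)$ is the number of an algorithm computing~$P$.

Suppose that bits are drawn from an unknown computable measure $P$. After seeing $x$, a predictor announces a probability $H(b\cnd x)$ for each value $b$ of the next bit. Its total error is
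\[
\Err(P,H)=\sum_x P(x)\,\bigl(H(0\cnd x)-P(0\cnd x)\bigr)^2
\]
(terms with $P(x)=0$ are omitted in all such sums). Solomonoff~\cite{sol} showed that the universal semi-measure $\m$, which mixes all hypotheses, gives a predictor with error $O(\KK(P))$.

The minimum description length (MDL) principle recommends using one hypothesis instead of a mixture. Fix a real $\lambda\ge1$. A computable measure $Q$ is a \emph{best explanation} for $x$ if it minimizes
\[
\lambda\KK(Q)-\log Q(x).
\]
It is a \emph{$C$-best explanation} if this quantity exceeds the minimum by at most~$C$. An \emph{MDL predictor with slack $C$} chooses a $C$-best explanation $Q_x$ for every $x$ and announces $H(b\cnd x)=Q_x(b\cnd x)$. For $C=0$ we call the predictor \emph{exact}. What is the price of relying on a single explanation?

\begin{theorem}[Milovanov~\cite{mil}]\label{th:mil}
Let $\lambda=3$ and let $H$ be an exact MDL predictor. For every computable measure $P$ we have
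\[
\Err(P,H)=O\bigl(\KK(P)\,2^{3\KK(P)/2}\bigr),
\]
and $H(0\cnd x)-P(0\cnd x)\to0$ along every sequence that is Martin-L\"of random with respect to $P$.
\end{theorem}

The second property can fail for Solomonoff's predictor~\cite{hm}. The first one was improved recently.

\begin{theorem}[Li, Mao, Teng and Yang~\cite{lmty}]\label{th:lmty}
For all $\lambda\ge1$ and $C\ge0$, every MDL predictor with slack $C$ satisfies $\Err(P,H)=O(2^{\KK(P)})$.
\end{theorem}

This bound holds for any countable class of measures with any prefix code, and in that generality it is sharp for every $\lambda\ge 1$~\cite{lmty}. For $\lambda=1$ and $C=0$ both facts are due to Poland and Hutter~\cite{ph}. Their example consists of about $2^k$ hypotheses with equal code lengths, which are refuted one at a time.

Such examples say nothing about the class of all computable measures. If the hypotheses are easy to list, then their mixture is simple, and MDL prefers it to all of them. Indeed, Milovanov proved a polynomial bound for every enumerable class of measures that is effectively closed under mixtures~\cite{mil}. The class of all computable measures is not enumerable. He asked whether the bound of Theorem~\ref{th:mil} can be improved, and whether the prefixes of one random sequence can really have exponentially many best explanations.

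We answer these questions by proving matching upper and lower bounds.

\begin{theorem}\label{th:upper}
Fix a universal machine, a real $\lambda>1$ and $C\ge0$. For every MDL predictor $H$ with slack $C$ and every computable measure $P$,
\[
\Err(P,H)\le \poly(\KK(P))\cdot 2^{(1-1/\lambda)\KK(P)}.
\]
\end{theorem}

\begin{theorem}\label{th:lower}
For every rational $\lambda>1$ there is a universal machine with the following property. For all large $k$ there are a computable measure $P$ with $\KK(P)\le k$ and a set of infinite sequences of $P$-measure at least $1/4$ such that each sequence in this set has at least
\[
2^{(1-1/\lambda)k}/\poly(k)
\]
prefixes $x$ for which the best explanation $Q_x$ is unique, $Q_x(0\cnd x)=0$ and $P(0\cnd x)=1$. The best explanations for these prefixes are pairwise different.

In particular, $\Err(P,H)\ge 2^{(1-1/\lambda)k}/\poly(k)$ for every exact MDL predictor $H$.
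\end{theorem}

Thus the coefficient $3/2$ in the exponent of Theorem~\ref{th:mil} can be replaced by $2/3$, at the cost of a polynomial factor, and by no smaller number.

Theorem~\ref{th:lower} uses a specially constructed machine, just as the counterexample of~\cite{hm} uses a specially constructed universal semi-measure. We do not know whether it holds for all machines. However, complexity is defined only up to an additive constant, and if the minimization is understood with the same precision, the machine does not matter.

\begin{corollary}\label{cor:all}
Fix any universal machine and a rational $\lambda>1$. For every large enough constant $C$, the supremum of $\Err(P,H)$ over all $P$ with $\KK(P)\le k$ and all MDL predictors $H$ with slack $C$ is
\[
2^{(1-1/\lambda)k+O(\log k)}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. The complexities for the given machine and for the machine of Theorem~\ref{th:lower} differ by at most some constant $c$. So a best explanation for the second machine is a $2\lambda c$-best explanation for the first one.
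\end{proof}

The \emph{randomness deficiency} $d(\omega\cnd P)$ is the supremum of $\log(\m(x)/P(x))$ over the prefixes $x$ of $\omega$. It is finite exactly for Martin-L\"of random sequences, and it exceeds $3$ with $P$-probability at most $1/8$; see~\cite{suv}. As $1/8<1/4$, we get the example asked for in~\cite{mil}.

\begin{corollary}
For the machine of Theorem~\ref{th:lower} and all large $k$, there are a computable measure $P$ with $\KK(P)\le k$ and a sequence $\omega$ with $d(\omega\cnd P)\le3$ whose prefixes have at least $2^{(1-1/\lambda)k}/\poly(k)$ different best explanations.
\end{corollary}

In Section~\ref{sec:upper} we prove Theorem~\ref{th:upper}. Section~\ref{sec:sets} contains two lemmas on intersections of sets. We use them in Section~\ref{sec:lower} to prove Theorem~\ref{th:lower}.

\section{An upper bound for the expected error}\label{sec:upper}

It is convenient to use the multiplicative scale. Let
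\[
\rho(x)=\max_Q 2^{-\lambda\KK(Q)}Q(x),
\]
where $Q$ ranges over all computable measures. The maximum exists and is positive, since only finitely many measures can beat the uniform one on a given~$x$.

We also need programs that compute a measure only up to some level. A program $p$ is \emph{valid up to $n$} if the algorithm with number $U(p)$ halts on all strings $x$ of length at most $n$, and its outputs $p(x)$ are rational and satisfy the definition of a measure on these strings. This is an enumerable property of the pair $(p,n)$. A program is \emph{total} if it is valid up to every $n$.

We start with the inequality behind Solomonoff's theorem. In the next two lemmas the measures need not be computable.

\begin{lemma}[\cite{sol}]\label{lem:sol}
Let $w>0$. If $P$ and $R$ are measures and $R(x)\ge wP(x)$ for all $x$, then
\[
\sum_xP(x)\bigl(R(0\cnd x)-P(0\cnd x)\bigr)^2\le\tfrac12\ln(1/w).
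\]
\end{lemma}

\begin{proof}
By Pinsker's inequality and the chain rule for the Kullback--Leibler divergence, the sum over $|x|<n$ is at most $\frac12\sum_{|x|=n}P(x)\ln(P(x)/R(x))$.
\end{proof}

The following consequence bounds the errors caused by one explanation. Other estimates of this kind appear in~\cite{mil,lmty}.

\begin{lemma}\label{lem:one}
For all measures $P,Q$ and every $u>0$,
\[
\sum_{x:\ Q(x)\ge uP(x)}P(x)\bigl(Q(0\cnd x)-P(0\cnd x)\bigr)^2\le2\ln(1+1/u).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sol} to $R=(Q+uP)/(1+u)$. We have
\[
R(0\cnd x)-P(0\cnd x)=\frac{Q(x)}{Q(x)+uP(x)}\bigl(Q(0\cnd x)-P(0\cnd x)\bigr),
\]
and the fraction is at least $1/2$ for the strings in the sum.
\end{proof}

Adding these bounds over all possible explanations is too wasteful. We will use the fact that the strings where explanations of the same complexity disagree can be enumerated without knowing $P$. This enumeration itself provides explanations, with which the chosen one has to compete.

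For $j\ge1$ define the \emph{disagreement} at $x$ as
\begin{equation}\label{eq:nu}
\nu_j(x)=\frac1{j2^j}\,\min_{\pi\in[0,1]}\ \sum_p p(x)\bigl(p(0\cnd x)-\pi\bigr)^2.
\end{equation}
The sum is over all programs $p$ of length $j$ that are valid up to $|x|+1$ and have $p(x)>0$.

\begin{lemma}\label{lem:nu}
The function $\nu_j$ is lower semi-computable uniformly in $j$, and $\sum_x\nu_j(x)\le1$.
\end{lemma}

\begin{proof}
The minimum in~\eqref{eq:nu} is attained at the weighted mean of the numbers $p(0\cnd x)$, so it can be computed from the list of terms. The terms can be enumerated, and a new term cannot decrease the minimum. This proves the first claim.

For each program $p$ of length $j$ that is valid up to $0$, choose a measure $\tilde p$ that agrees with $p$ on all levels up to which $p$ is valid. Let $R$ be the arithmetic mean of these measures; then $R\ge2^{-j}\tilde p$. Substitute $\pi=R(0\cnd x)$ in~\eqref{eq:nu} and sum over $x$. By Lemma~\ref{lem:sol}, the terms belonging to one program add up to at most $j$. There are at most $2^j$ programs.
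\end{proof}

Now we turn $\nu_j$ into explanations. We cut its enumeration according to the binary expansion of its total mass, as in the construction of standard models in algorithmic statistics~\cite{gtv,vs}.

\begin{lemma}\label{lem:cut}
For all $j,k\ge1$ there are non-negative functions $\nu'$ and $\nu''$ such that $\nu_j=\nu'+\nu''$, $\sum_x\nu''(x)\le2^{-k}$, and for every $x$
\[
\sum_{y\sqsupseteq x}\nu'(y)\le\poly(j+k)\,2^{(\lambda-1)k}\rho(x).
\]
\end{lemma}

\begin{proof}
Let $\sigma=\sum_x\nu_j(x)$; we may assume that $\sigma>0$. Each step of the enumeration of $\nu_j$ adds a positive rational amount to the value at some string $y$. Represent this step by a half-open interval of that length with label~$y$, and put the intervals one after another, starting from $0$. They fill $[0,\sigma)$.

Let $\sigma_i$ be the largest multiple of $2^{-i}$ that is strictly less than $\sigma$. Then $\sigma_0=0$, and $[\sigma_{i-1},\sigma_i)$ is either empty or of length $2^{-i}$. Let $\nu^{(i)}(y)$ be the length of the part of this interval that has label $y$. Put $\nu'=\nu^{(1)}+\dots+\nu^{(k)}$ and $\nu''=\nu_j-\nu'$. The total mass of $\nu''$ is $\sigma-\sigma_k\le2^{-k}$.

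If the $i$th interval is not empty, let $R_i$ be the measure that chooses $y$ with probability $2^i\nu^{(i)}(y)$ and outputs $y000\ldots$ Given $j$, $i$ and the $i$-bit number $2^i\sigma_i$, we can run the enumeration until it passes $\sigma_i$ and find the finite list of these probabilities. So $R_i$ is computable and $\KK(R_i)\le i+O(\log(i+j))$. Therefore
\[
\sum_{y\sqsupseteq x}\nu^{(i)}(y)\le2^{-i}R_i(x)\le2^{\lambda\KK(R_i)-i}\rho(x)\le\poly(i+j)\,2^{(\lambda-1)i}\rho(x).
\]
It remains to sum over $i\le k$.
\end{proof}

\begin{lemma}\label{lem:sum}
If $P$ is a computable measure and $k=\KK(P)$, then
\[
\sum_x\nu_j(x)\frac{P(x)}{\rho(x)}\le\poly(j+k)\,2^{(\lambda-1)k}.
\]
\end{lemma}

\begin{proof}
Split $\nu_j$ by Lemma~\ref{lem:cut}. Since $P(x)/\rho(x)\le2^{\lambda k}$, the contribution of $\nu''$ is at most $2^{(\lambda-1)k}$.

Consider $\nu'$. The strings with $P(x)/\rho(x)\le1$ contribute at most $1$. All other strings lie in the sets
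\[
Z_r=\{x: 2^r<P(x)/\rho(x)\le2^{r+1}\}
\]
with integer $r$ such that $0\le r<\lambda k$. For $x\in Z_r$, Lemma~\ref{lem:cut} gives
\[
\sum_{y\in Z_r,\ y\sqsupseteq x}\nu'(y)\frac{P(y)}{\rho(y)}
\le 2^{r+1}\poly(j+k)\,2^{(\lambda-1)k}\rho(x)
\le 2\poly(j+k)\,2^{(\lambda-1)k}P(x).
\]
Add these inequalities over all $x\in Z_r$ that have no proper prefix in $Z_r$. Such strings are pairwise incomparable, so their $P$-measures add up to at most $1$. Hence each of the $O(k)$ sets $Z_r$ contributes at most $\poly(j+k)\,2^{(\lambda-1)k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $k=\KK(P)$. Denote by $X_j$ the set of strings $x$ with $P(x)>0$ and $\KK(Q_x)=j$, and by $E_j$ the contribution of $X_j$ to $\Err(P,H)$. For $x\in X_j$ we have
\begin{equation}\label{eq:chosen}
Q_x(x)\ge2^{\lambda j-C}\rho(x)\ge2^{\lambda(j-k)-C}P(x).
\end{equation}
Put $j_0=(1-1/\lambda)k$ and $j_1=\lambda k/(\lambda-1)$.

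\textbf{Part 1: $j\le j_0$ or $j\ge j_1$.}
There are at most $2^j$ measures of complexity $j$. By~\eqref{eq:chosen} and Lemma~\ref{lem:one},
\[
E_j\le2^{j+1}\ln\bigl(1+2^{\lambda(k-j)+C}\bigr).
\]
The sum of these bounds over $j\le j_0$ is $O(k2^{j_0})$. The inequality $\ln(1+t)\le t$ also gives $E_j=O(2^{\lambda k-(\lambda-1)j})$, so the sum over $j\ge j_1$ is $O(1)$.

\textbf{Part 2: $j_0<j<j_1$.}
Assume that $X_j$ is not empty, and let $W$ be the arithmetic mean of all measures of complexity $j$. For $x\in X_j$, inequality~\eqref{eq:chosen} gives $W(x)\ge2^{-j}Q_x(x)\ge2^{-\lambda k-C}P(x)$. By Lemma~\ref{lem:one},
\begin{equation}\label{eq:mean}
\sum_{x\in X_j}P(x)\bigl(W(0\cnd x)-P(0\cnd x)\bigr)^2=O(k).
\end{equation}

Now let $e(x)=(Q_x(0\cnd x)-W(0\cnd x))^2$. Keep in~\eqref{eq:nu} only one program for each measure of complexity $j$. The minimum does not increase, and it is now attained at $\pi=W(0\cnd x)$. One of the terms at this point is $Q_x(x)e(x)$. Hence, by~\eqref{eq:chosen},
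\[
e(x)\le\frac{j2^j\nu_j(x)}{Q_x(x)}\le j\,2^{C-(\lambda-1)j}\,\frac{\nu_j(x)}{\rho(x)}.
\]
Since $j=O(k)$, Lemma~\ref{lem:sum} yields
\[
\sum_{x\in X_j}P(x)e(x)\le\poly(k)\,2^{(\lambda-1)(k-j)}.
\]
Here $(\lambda-1)(k-j)\le(\lambda-1)(k-j_0)=j_0$. Together with~\eqref{eq:mean} and the inequality $(s+t)^2\le2s^2+2t^2$, this gives $E_j\le\poly(k)2^{j_0}$. There are $O(k)$ values of $j$ in this part.
\end{proof}

\section{Intersections with a random set}\label{sec:sets}

In this section all sets are subsets of $[A]=\{1,\dots,A\}$. Let $\mu_\delta$ be the distribution that includes each element independently with probability $\delta$, and let $\mu=\mu_{1/2}$. We show that a sparse random set is almost disjoint from some member of any given family that is not too small.

The first lemma is a bound for cross-intersecting families. Bounds of this form are known from Frankl's random walk method; see~\cite{flst}. We give a short proof in the spirit of Friedgut's spectral approach~\cite{fri}.

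\begin{lemma}\label{lem:cross}
Let $\delta,\tau\in(0,1)$, and let $\mathcal S,\mathcal T$ be families such that $|S\cap T|\ge t$ for all $S\in\mathcal S$ and $T\in\mathcal T$. Then
\[
\mu_\delta(\mathcal S)\,\mu_\tau(\mathcal T)\le r^{2t},\qquad\text{where}\quad r=\sqrt{\frac{\delta\tau}{(1-\delta)(1-\tau)}}.
\]
\end{lemma}

\begin{proof}
We may assume that $r<1$. Let $S$ and $T$ be independent with distributions $\mu_\delta$ and $\mu_\tau$, and let $f$ and $g$ be the indicators of the events $S\in\mathcal S$ and $T\in\mathcal T$. Put
\[
\phi_i=\frac{\mathbf 1_{i\in S}-\delta}{\sqrt{\delta(1-\delta)}},\qquad
\psi_i=\frac{\mathbf 1_{i\in T}-\tau}{\sqrt{\tau(1-\tau)}}.
\]
The products $\phi_I=\prod_{i\in I}\phi_i$ are orthonormal, and so are the products $\psi_I$. Consider the polynomial
\[
G(\zeta)=\E\Bigl[fg\prod_{i=1}^A(1+\zeta\phi_i\psi_i)\Bigr]=\sum_{I\subseteq[A]}\zeta^{|I|}\,\E[f\phi_I]\,\E[g\psi_I].
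\]
Let $\alpha=\mu_\delta(\mathcal S)\mu_\tau(\mathcal T)$. Then $G(0)=\alpha$. By the Cauchy--Schwarz and Bessel inequalities, $|G(\zeta)|\le\sqrt\alpha$ for complex $\zeta$ with $|\zeta|=1$.

Each $i\in S\cap T$ gives the factor $1+\zeta/r$ in the product. If $fg\ne0$, there are at least $t$ such factors. So
\[
G(\zeta)\Bigl(\frac{1+r\zeta}{r+\zeta}\Bigr)^t
\]
is a polynomial. On the unit circle it has the same absolute value as $G$. By the maximum principle its value at $0$, which is $\alpha/r^t$, does not exceed $\sqrt\alpha$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $L\ge1$ be an integer, let $\mu(Y)\ge2^{-L}$, and let $0<\delta\le1/(8L)$. For $S$ with distribution $\mu_\delta$, put $\Delta=\min_{T\in Y}|S\cap T|$. Then for every integer $s\ge0$
\[
\E\bigl[\Delta\cdot\mathbf 1_{\Delta>s}\bigr]\le2(4\delta L)^{s+1}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ consist of all supersets of the members of $Y$, and let $\tau=2^{-1/L}$. The intersection of $L$ independent sets with distribution $\mu_\tau$ has distribution $\mu$. If this intersection belongs to $Y$, all $L$ sets belong to $\mathcal T$. So $\mu_\tau(\mathcal T)^L\ge2^{-L}$, that is, $\mu_\tau(\mathcal T)\ge1/2$.

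Apply Lemma~\ref{lem:cross} to $\mathcal T$ and the family of all $S$ with $\Delta\ge t$. Since $\tau/(1-\tau)\le L/\ln2$ and $\delta\le1/8$, we have $r^2\le2\delta L$. Thus $\Pr[\Delta\ge t]\le2(2\delta L)^t$, and the expectation is at most
\[
\sum_{t>s}2t(2\delta L)^t\le\sum_{t>s}(4\delta L)^t\le2(4\delta L)^{s+1}.\qedhere
\]
\end{proof}

\section{Exponentially many best explanations}\label{sec:lower}

In this section we prove Theorem~\ref{th:lower}. We first describe the plan informally.

We build about $2^a$ programs of length $a$ and prepare many places in the tree where they can be refuted one at a time, as in the example of Poland and Hutter. The obstacle is that some other program may provide a better explanation there. Such a program matters only if it is total. So, after each attempt, we suspend some of our programs and let the others run. If the better explanations now stop being computed, we keep waiting forever, and the attempt has succeeded. If they continue, they commit themselves before the suspended programs do. The suspended programs can then move away from them in the places reserved for later attempts. We show that the supply of better explanations runs out after about $2^{\lambda a/(\lambda-1)}$ attempts. The true measure is specified by the number of the successful attempt.

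\begin{proof}[Proof of Theorem~\ref{th:lower}]
\textbf{Part 1: the machine.}
Take any universal machine $V$ and a large integer $c$, which will depend only on $V$ and $\lambda$. The machine $U$ has two kinds of programs.
\begin{itemize}
\item For every program $q$ of $V$, let $U(0^cq)=V(q)$. We call the programs $0^cq$ \emph{rivals}.
\item For every program $u$ of $V$ whose output $a=V(u)$ exceeds $|u|+1$, let $A=2^{a-|u|-1}$. Identify the strings $i$ of length $\log A$ with the elements of $[A]$. Let $U(1ui)$ be the number of the algorithm $Q_{u,i}$ described below. The program $1ui$ has length $a$.
\end{itemize}
The domain of $U$ is prefix-free, and $U$ is universal. The algorithms $Q_{u,i}$ simulate only the rivals, so the definition is not circular.

Fix $u$ and write $Q_i$ for $Q_{u,i}$. Put
\[
J=\Bigl\lceil\frac{\lambda a}{\lambda-1}\Bigr\rceil+c,\qquad N=2^{J+4},\qquad L=J+3,\qquad \delta=\frac1{L^2},\qquad m=\frac{\delta A}{10}.
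\]
We take $c\ge13$, so $L\ge16$. A rival is \emph{short} if its length is at most $J$, and \emph{long} otherwise. There are at most $2^J$ short rivals. For a rival $p$ let
\[
s_p=1+\max(0,|p|-a).
\]

A \emph{header} is a string that consists of $u0$, followed by $\log N$ bits encoding a number $g\in[N]$ and $A$ bits encoding a set $T\subseteq[A]$. We denote it by $(g,T)$ and call $g$ its \emph{class}. The number of headers is $1/w$, where $w=2^{-A}/N$. Every header gets $Q_i$-probability
\[
\Bigl(1-\frac i{2A}\Bigr)w,
\]
and the remaining mass of $Q_i$ goes to $u1000\ldots$ After a header, $Q_i$ is deterministic: all its mass follows one \emph{continuation}. The process in Part~2 defines these continuations bit by bit. On input $x$, the algorithm $Q_i$ runs the process until its continuations reach length $|x|$, and then outputs the probability of $x$. If this never happens, it does not halt.

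Let $\theta=2^{-\lambda a}w/2$. A rival $p$ \emph{threatens} a string $x$ if $p$ is valid up to $|x|$ and
\[
2^{-\lambda|p|}p(x)\ge\theta.
\]
In this case $p$ also threatens all prefixes of $x$. Since $\lambda$ is rational, the inequality can be checked once $p(x)$ is known. A rival threatens at most $1/\theta$ strings of any given length. Let $\ell$ be the least integer with $2^\ell>1+2^J/\theta$.

\medskip
\textbf{Part 2: the process.}
The process maintains a current length $n$, up to which all continuations are defined. Each class is \emph{open} or \emph{closed}. For every header $h$ of an open class we maintain a string $x_h\sqsupseteq h$ of length $n$, called the \emph{path} of $h$. The set $F_h$ of its \emph{followers} consists of all $i$ with $Q_i(x_h)>0$.

Initially all classes are open. The algorithm $Q_i$ continues $h=(g,T)$ by $1$ if $i\in T$ and by $0$ otherwise. We put $x_h=h1$, so $F_h=T$. Then we perform stages $g=1,\dots,N$.

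Stage $g$ begins by \emph{closing} class $g$. For each header $h$ of this class, the values $x_h$ and $F_h$ are frozen, and every $Q_i$ with $i\in F_h$ continues $x_h$ by
\begin{equation}\label{eq:close}
0^{i-1}\,1\,0^{A-i}.
\end{equation}
All other continuations, and all paths in the open classes, are extended by $0^A$. The length $n$ increases by $A$.

Call $S\subseteq[A]$ \emph{admissible} at stage $g$ if $|S\cap F_{(g,T)}|\ge m$ for at least $3/4$ of all sets $T$. In the rest of the stage we \emph{test} all admissible sets, one after another. The test of $S$ has two steps.

\begin{enumerate}
\item \emph{Waiting.} For $i\in S$, extend all continuations of $Q_i$ by $\ell$ zeros, and then by one more zero at each time step. The other $Q_i$ stay undefined beyond length $n$. Meanwhile enumerate the rivals that are valid up to $n+\ell$. We say that those found so far have \emph{answered}. Wait until, for at least half of all $T$, the frozen path $x_{(g,T)}$ is threatened by a rival that has answered.

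\item \emph{Turning.} Suppose that the waiting ends when the continuations for $i\in S$ have length $n+\ell+t$. Let $D$ be the set of short rivals that have answered. Consider each header $h=(g',T)$ of an open class such that
\begin{equation}\label{eq:turn}
\text{some $p\in D$ threatens $x_h$ and satisfies $|S\cap T|\le s_p$.}
\end{equation}
Find the first string $z\ne0^\ell$ of length $\ell$ such that no member of $D$ threatens $x_hz$; it exists by the choice of $\ell$. Every $Q_i$ with $i\in F_h\setminus S$ continues $x_h$ by $z0^t$. The new path is $x_hz0^t$, and the new set of followers is $F_h\setminus S$. We say that the path \emph{turns}.

Finally, all remaining continuations, and all remaining paths in the open classes, are padded with zeros to length $n+\ell+t$. This is the new value of $n$.
\end{enumerate}

The process is computable given $u$. From now on let $a$ be large, and let $u$ be a shortest $V$-program for $a$. Then $A=2^a/\poly(a)$, and so $m=2^a/\poly(a)$. We will show that some test never ends.

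\medskip
\textbf{Part 3: at least half of the classes are good.}
In this part the constants in $O(\cdot)$ depend only on $V$ and $\lambda$. For an integer $d$, let $b_d$ be the number of rivals of length $a+d$, and let $d^+=\max(0,d)$.

The number of $V$-programs of length $j$, multiplied by $2^{-j}$, is a lower semi-computable function of $j$ with sum at most $1$. By the coding theorem it is $O(2^{-\KK_V(j)})$. For $j=a+d-c$ we also have
\[
|u|=\KK_V(a)\le\KK_V(j)+2\log(1+|d|)+2\log c+O(1).
\]
Therefore
\begin{equation}\label{eq:count}
b_d\le\epsilon A\,2^d(1+|d|)^2,\qquad\text{where }\epsilon=O(c^22^{-c}).
\end{equation}

If a rival $p$ of length $a+d$ threatens a header $h$, then $p(h)\ge2^{\lambda d}w/2$. So $p$ threatens at most a fraction $2^{1-\lambda d}$ of all headers. Let $\load(h)$ be the sum of $s_p$ over all short rivals that threaten $h$. By~\eqref{eq:count} and $\lambda>1$, the average load of a header is at most
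\begin{equation}\label{eq:load}
\sum_d b_d(1+d^+)\min(1,2^{1-\lambda d})=O(\epsilon A).
\end{equation}
The fraction of headers that are threatened by a long rival is at most
\begin{equation}\label{eq:long}
\sum_{d>J-a}2^{a+d}\,2^{1-\lambda d}=O\bigl(2^{a-(\lambda-1)(J-a)}\bigr)=O\bigl(2^{-(\lambda-1)c}\bigr).
\end{equation}
We will need one more estimate. Since $(4\delta L)^2=16\delta$ and $4\delta L\le1/4$,
\begin{equation}\label{eq:del}
\sum_{p\text{ short}}2(4\delta L)^{s_p+1}\le32\delta\sum_db_d\,4^{-d^+}=O(\epsilon\delta A).
\end{equation}
Now fix $c$, independently of $a$, so that the sums in \eqref{eq:load}, \eqref{eq:long} and~\eqref{eq:del} are at most $A/800$, $1/40$ and $\delta A/100$, respectively.

Call a class \emph{good} if the average load of its headers is at most $A/200$, and at most $1/10$ of its headers are threatened by long rivals. By Markov's inequality, each condition fails for at most a quarter of the classes. So there are at least $N/2$ good classes.

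The load bounds the number of lost followers: at all times, for $h=(g,T)$,
\begin{equation}\label{eq:lost}
|F_h|\ge|T|-\load(h).
\end{equation}
Indeed, charge each turn of the path to a rival $p$ from~\eqref{eq:turn}. The turn removes at most $|S\cap T|\le s_p$ followers. The rival $p$ threatens $h$, but it threatens neither the new path nor its extensions. So it is charged at most once for this header.

\medskip
\textbf{Part 4: some test never ends.}
For a short rival $p$, let $Y_p$ be the family of all $T\subseteq[A]$ such that $|S\cap T|>s_p$ for every set $S$ whose test, at any stage so far, was completed with $p\in D$. Initially $Y_p$ contains all sets, and it can only shrink. Between tests the following holds:
\begin{equation}\label{eq:inv}
\text{if $T\notin Y_p$ and class $g$ is open, then $p$ does not threaten $x_{(g,T)}$.}
\end{equation}
To see this, consider the test that removed $T$ from $Y_p$. If $p$ threatened the path at that moment, then~\eqref{eq:turn} held and the path turned. So in any case $p$ did not threaten the path after that test, and paths are only extended.

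Consider the potential
\[
\Phi=\sum_{p\text{ short}}\mu(Y_p).
\]
It is non-negative, never increases, and initially is at most $2^J$.

\begin{lemma}\label{lem:progress}
If class $g$ is good and stage $g$ is completed, then $\Phi$ decreases by at least $1/4$ during this stage.
\end{lemma}

\begin{proof}
Write $Y_p$ and $Y'_p$ for the families before and after the stage. Call a short rival $p$ \emph{surviving} if $\mu(Y'_p)\ge2^{-L}$. We first find an admissible set $S$ such that
\begin{equation}\label{eq:avoid}
\text{for every surviving $p$ there is $T\in Y'_p$ with $|S\cap T|\le s_p$.}
\end{equation}

Draw $S_0$ from $\mu_\delta$. For each surviving $p$ choose $T_p\in Y'_p$ that minimizes $|S_0\cap T_p|$. Obtain $S$ from $S_0$ by deleting all the sets $S_0\cap T_p$ that have more than $s_p$ elements. Then~\eqref{eq:avoid} holds. By Lemma~\ref{lem:sparse} and~\eqref{eq:del}, the expected number of deleted elements is at most $\delta A/100$. So with probability at least $0.9$ we delete at most $m=\delta A/10$ elements.

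For large $a$, at least $99\%$ of all sets $T$ have size at least $0.4A$. As the class is good, at least $95\%$ of its headers have load at most $0.1A$. By~\eqref{eq:lost}, at least $94\%$ of all $T$ satisfy $|F_{(g,T)}|\ge0.3A$. For each such $T$, Chebyshev's inequality shows that $|S_0\cap F_{(g,T)}|<0.2\,\delta A=2m$ has probability at most $0.01$, because $\delta A\to\infty$ as $a\to\infty$. By Markov's inequality, with probability at least $0.9$ we have $|S_0\cap F_{(g,T)}|\ge2m$ for at least $84\%$ of all $T$.

Choose $S_0$ for which both events of probability at least $0.9$ occur. Then $S$ is admissible.

So $S$ was tested during the stage. Let $D$ be the set of short rivals that answered in this test. For $p\in D$, every $T\in Y'_p$ has $|S\cap T|>s_p$. By~\eqref{eq:avoid}, no member of $D$ is surviving. Hence
\[
\sum_{p\in D}\mu(Y'_p)\le2^J\,2^{-L}=\frac18.
\]
On the other hand, the waiting ended. So at least half of the frozen paths of class $g$ are threatened by rivals that answered. Long rivals threaten at most $1/10$ of these paths. If $p\in D$ threatens $x_{(g,T)}$, then $T\in Y_p$, by~\eqref{eq:inv} applied just before the class was closed. Hence
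\[
\sum_{p\in D}\mu(Y_p)\ge\frac12-\frac1{10}.
\]
The difference of the two sums exceeds $1/4$, and the other terms of $\Phi$ do not increase.
\end{proof}

If all stages were completed, $\Phi$ would decrease by at least $N/8=2^{J+1}$, which is impossible. So at some stage $g$ the test of some admissible set $S$ waits forever.

\medskip
\textbf{Part 5: the true measure.}
Fix these $g$ and $S$. The program $1ui$ is total if and only if $i\in S$. Let $P$ be the measure that chooses $T\subseteq[A]$ uniformly and outputs
\[
x_{(g,T)}000\ldots
\]
Given $u$ and $g$, we can run the process until class $g$ is closed and find all these paths. So $P$ is computable, and
\begin{equation}\label{eq:KP}
\KK_U(P)\le|u|+\log N+O(1)\le\frac{\lambda a}{\lambda-1}+O(\log a).
\end{equation}

Every total rival eventually answers in the infinite test. There are finitely many sets $T$ and the waiting never ends, so fewer than half of the paths $x_{(g,T)}$ are threatened by total rivals. Since $S$ is admissible, for at least $1/4$ of all $T$ the header $h=(g,T)$ has both of the following properties: $|S\cap F_h|\ge m$, and no total rival threatens $x_h$.

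Fix such a header. Take $i\in S\cap F_h$ and let $y=x_h0^{i-1}$. The best explanations for $y$ are the measures computed by the total programs $p$ that maximize $2^{-\lambda|p|}p(y)$. We compare all total programs.
\begin{itemize}
\item For a total rival this quantity is less than $\theta$.
\item For a total program $1u'i'$ with $u'\ne u$ it is zero, since $u$ and $u'$ are incomparable and $y$ begins with $u$.
\item For a total program $1ui'$ it is zero unless $i'\in F_h$ and $i'\ge i$, by~\eqref{eq:close}. In the remaining case it equals $2^{-\lambda a}(1-\frac{i'}{2A})w$. This number is at least $\theta$ and strictly decreases with $i'$.
\end{itemize}
So $Q_i$ is the unique best explanation for $y$. By~\eqref{eq:close} we have $Q_i(0\cnd y)=0$, while $P(0\cnd y)=1$. Different $i\in S\cap F_h$ give different prefixes of $x_h000\ldots$ and different explanations, and there are at least $m$ of them.

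Finally, given a large $k$, choose the largest $a$ for which the right-hand side of~\eqref{eq:KP} is at most $k$. Then $a\ge(1-1/\lambda)k-O(\log k)$, and so $m\ge2^{(1-1/\lambda)k}/\poly(k)$.
\end{proof}

\begin{remark}
The polynomial bound of~\cite{mil} for enumerable classes rests on a principle of algorithmic statistics: a string with many equally good explanations has a much better one. For the class of all computable measures this principle fails almost completely, on every universal machine. The string $x_h$ from Part~5 has $2^{a-O(\log a)}$ different $O(1)$-best explanations of complexity at most $a+O(1)$, namely the $Q_i$ with $i\in S\cap F_h$. There are only $O(2^a)$ measures of such complexity altogether.
\end{remark}

\section{Open questions}

Our bounds determine the worst exponent over all universal machines, and the exponent for each machine when a large enough constant slack is allowed. What happens to exact minimization on a machine designed to help the predictor? We do not know whether the exponent can then be less than $1-1/\lambda$, or even whether the error can be polynomial.

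The measure $P$ in Theorem~\ref{th:lower} tosses exponentially many coins and then becomes deterministic. The proof needs these coins to make all sets $T$ available. What is the right exponent if $P$ must be concentrated on a single computable sequence?

\end{document}
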